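\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\widetilde\Delta}

\title{Identification of semilinear SPDEs from a single snapshot:\\ a boundary layer approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

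{\footnotesize
\noindent\textsc{Abstract}:
We determine when one realization of a semilinear SPDE, seen at one time, identifies both the drift $\theta$ and the volatility $\sigma$. For reaction-diffusion equations with Dirichlet conditions and noise $\sigma(-\Delta)^{-\gamma}\mathrm{d}W$ we find an explicit critical value $\gamma_c$. If $\gamma<\gamma_c$, or if the observations avoid the boundary, the law of the data is equivalent to a Gaussian measure that depends only on $\sigma^2/\theta$. If $\gamma\geq\gamma_c$, the snapshot determines both parameters. In dimension one we estimate $\theta$ from $N$ grid values, at rates that range from $\sqrt{\log N}$ to $N$ for the Laplacian, and prove matching lower bounds for $\gamma_c\leq\gamma\leq\gamma_c+1/2$. The same transition occurs for the two-dimensional Navier--Stokes equations with no-slip conditions and trace class noise. Their transition probabilities and invariant measures are equivalent to a Gaussian measure if $\gamma<3/4$. If $\gamma\geq3/4$, they are singular with respect to every Gaussian measure, and one snapshot determines the viscosity. On the torus, by a theorem of Coe, Hairer and Tolomeo, there is no such transition.

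\smallskip
\noindent\textsc{Keywords}: statistical inference for SPDEs; joint estimation; discrete sampling; equivalence and singularity of measures; compatibility conditions; Navier--Stokes equations.

\noindent\textsc{MSC2020}: Primary 60H15; Secondary 62M05, 60G30, 35Q30.
\par}

\section{Introduction}

The question behind this work is how much can be learned about a stochastic partial differential equation (SPDE)
\begin{equation}\label{eq:intro}
\mathrm{d}X_t=-\theta(-\Delta)^{\alpha/2}X_t\dd t+F(X_t)\dd t+\sigma(-\Delta)^{-\gamma}\dd W_t
\end{equation}
from a \emph{snapshot}, that is, from one realization of $X_T$ at a single time $T>0$. The equation is posed in a bounded domain $\cD\subset\R^d$ with zero boundary conditions, $W$ is a cylindrical Wiener process, $\alpha,\gamma$ and $F$ are known, and $\theta,\sigma>0$ are not. Cialenco, Kim and Pasemann \cite{CKP} studied this experiment for $\cD=(0,1)$. They sample $X_T$ at $N$ points of an interval $[a,b]\subset(0,1)$ and use power variations of higher order differences to estimate one parameter \emph{when the other is known}, essentially at rate $\sqrt N$ and for arbitrarily regular noise. Their statistics converge to a function of $\sigma^2/\theta$. For $F=0$ nothing else can be estimated, and the existing joint estimators use a growing number of observation times \cite{CH,HT1,HT2}.

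There are good reasons to expect the same for nonlinear equations. The splitting argument used in \cite{CGH,PS,CKP} treats the nonlinearity as a smooth perturbation, which the small scales do not feel. On the torus this has been made precise. Mattingly and Suidan \cite{MS} proved, for sufficiently strong dissipation, that the law of $X_T$ is equivalent to the Gaussian law of the linear equation; see also \cite{MRS}. Coe, Hairer and Tolomeo \cite{CHT} proved this for the two-dimensional Navier--Stokes equations and every $\gamma>0$. Singularity was established in \cite{HKN} for a class of singular SPDEs, where it is caused by the roughness of the noise. The recent paper \cite{Sch} addresses a different question, namely what the exact stationary covariance of a linear system determines.

We show that on a bounded domain this expectation fails once the noise is smooth enough, and we find the exact point at which it fails. Throughout, $\alpha>d/2$, which includes the Laplacian in dimensions $d\leq3$.
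\begin{enumerate}[(a)]
\item Let $F(u)=f\circ u$. The Taylor series of $f$ at zero defines an even integer $\ell$, possibly infinite, and the critical value is $\gamma_c=(2\ell+1+\alpha)/4$. For $\gamma<\gamma_c$ the snapshot determines $\sigma^2/\theta$ and nothing more about $(\theta,\sigma)$. For $\gamma\geq\gamma_c$ it determines both. Observations that stay away from the boundary, as in \cite{CKP}, never do (Theorem~\ref{thm:RD}).
\item Let $d=1$, $\alpha<4$ and $\kappa=2(\gamma-\gamma_c)$. The optimal rate for estimating $\theta$ from $N$ grid values, with $\sigma$ unknown, is $\sqrt{\log N}$ if $\kappa=0$ and $N^\kappa$ if $0<\kappa\leq\alpha/2$. It can thus be faster than $\sqrt N$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For $\kappa>\alpha/2$ we attain the rate $N^{\alpha/2}$ but do not determine the optimal one.
\item For the two-dimensional Navier--Stokes equations with no-slip conditions and $\gamma>1/2$, the law of $X_T$ is equivalent to a Gaussian measure if and only if $\gamma<3/4$. For $\gamma\geq3/4$ the viscosity is an explicit function of the snapshot (Theorem~\ref{thm:NS}).
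\end{enumerate}

The mechanism is the following. A smooth solution of $\partial_tu=\theta\Delta u+F(u)$ that vanishes on $\partial\cD$ also satisfies $\theta\Delta u+F(u)=0$ there, together with similar identities of higher order. These compatibility conditions are classical \cite{Tem82,HR}, and they involve $\theta$ but not $\sigma$. Near the threshold the snapshot is too rough for them to make sense pointwise. We show that they survive after averaging over logarithmically many distances to the boundary. Conversely, by changes of measure that build on \cite{MS,CHT}, we show that when they do not survive, no other statistic can take their place.

Sections~\ref{sec:equiv} and~\ref{sec:trace} contain the general tools for equivalence and for singularity. They are applied to reaction-diffusion equations in Section~\ref{sec:RD}, to discrete sampling in Section~\ref{sec:grid}, and to the Navier--Stokes equations in Section~\ref{sec:NS}. The analytic facts that we quote are stated in the Appendix.

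\section{Preliminaries}\label{sec:prelim}

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\bP)$. The symbol $\lesssim$ denotes an inequality up to a constant, which may be random in pathwise estimates. The domain $\cD$ is bounded, connected and of class $C^\infty$. We write $\nu$ for the inner unit normal, $\dist(x)$ for the distance to $\partial\cD$, and $\cD_h=\{x\in\cD:\dist(x)<h\}$. The usual Sobolev spaces are denoted by $H^r$.

Let $A$ be the negative Dirichlet Laplacian on $H=L^2(\cD)$ or, in Section~\ref{sec:NS}, the Stokes operator. Its eigenpairs are $(\lambda_k,\Phi_k)$, and $P_j$ is the projection onto the modes with $2^j\leq\sqrt{\lambda_k}<2^{j+1}$. For $r\in\R$ let $V^r$ be the space with norm $|u|_r=\|A^{r/2}u\|_H$, and let $V^\infty=\bigcap_rV^r$. Put
\[
\Lambda=A^{\alpha/2},\qquad S_t=e^{-\theta t\Lambda},\qquad (S*G)_t=\int_0^tS_{t-t'}G_{t'}\dd t' ,
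\]
so that $|S_tu|_{r+a}\lesssim t^{-a/\alpha}|u|_r$ for $a\geq0$. We use the constants
\[
s=2\gamma+\frac{\alpha-d}2,\qquad \rho=2\gamma-\frac\alpha2,\qquad c=\frac{\sigma^2}\theta .
\]
Our standing assumptions are $\gamma\geq0$, $s>0$ and $\alpha>d/2$. The last one is equivalent to $\rho<s$. For $d=1$, $s$ is the optimal regularity $s^*$ of \cite{CKP}.

Solutions of \eqref{eq:intro} are understood in the mild sense:
\[
X=Z+S*F(X),\qquad Z_t=S_tX_0+\sigma\int_0^tS_{t-t'}A^{-\gamma}\dd W_{t'} .
\]
By the Feldman--H\'ajek theorem, for deterministic $X_0\in H$ the law of $Z_T$ is equivalent to
\[
\mu_c=\mathcal N\big(0,\tfrac c2A^{-2\gamma-\alpha/2}\big).
\]
The Gagliardo--Nirenberg inequality, applied on the range of $P_j$, gives
\begin{equation}\label{eq:kernel}
\sup_x\sum_{2^j\leq\sqrt{\lambda_k}<2^{j+1}}|\nabla^i\Phi_k(x)|^2\lesssim2^{j(2i+d)},\qquad i=0,1 .
\end{equation}
Hence $\mu_c(V^r)=1$ for $r<s$. By Kolmogorov's criterion, $Z_t-S_tX_0$ is continuous on $[0,T]\times\overline\cD$, and H\"older continuous in time with values in $V^r$ for every $r<s$.

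The next lemma is an instance of the finite propagation speed argument of \cite{CGT}.

\begin{lemma}\label{lem:local}
Let $A$ be the negative Dirichlet Laplacian. Let $\zeta_0,\zeta_1\in C^\infty(\overline\cD)$ have disjoint supports, with $\zeta_0$ locally constant near $\partial\cD$. Then $t\mapsto\zeta_0S_t\zeta_1$ belongs to $C^1([0,T];\mathcal L(H,V^r))$ for every $r$.
\end{lemma}
\begin{proof}
For $i=0,1,2$ write $\Lambda^iS_t=m(\sqrt A)$, where $m(\xi)=|\xi|^{i\alpha}e^{-\theta t|\xi|^\alpha}$ is cut off smoothly near $\xi=0$, below the spectrum of $\sqrt A$. Then $m$ is an even symbol of order $i\alpha$, uniformly in $t$. Thus $m=m_1+m_2$, where $\widehat m_1$ is supported in a prescribed neighborhood of zero and $m_2$ is a Schwartz function, uniformly in $t$. Since $\cos(y\sqrt A)$ enlarges supports by at most $|y|$, we have $\zeta_0m_1(\sqrt A)\zeta_1=0$ if the neighborhood is small. Finally, $m_2(\sqrt A)$ maps $H$ into every $V^r$, and multiplication by $\zeta_0$ is bounded on $V^r$.
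\end{proof}

\section{Perturbations that a snapshot cannot detect}\label{sec:equiv}

All equations in this paper have the additive noise $\sigma A^{-\gamma}\mathrm dW$ and are solved path by path. Their solutions are therefore measurable functions of the initial value and of $W$.

\begin{lemma}\label{lem:girsanov}
Let $Y$ solve such an equation and let $v$ be a progressively measurable process in $V^{2\gamma}$. Suppose that on an event $\Omega_0$ the process $Y'$ solves the same equation, with the same initial value and the additional drift $v$. Put $I=\int_0^T|v_t|_{2\gamma}^2\dd t$.
\begin{enumerate}[(i)]
\item If $I<\infty$ on $\Omega_0$, then $\bP(Y_T\in E)=0$ implies $\bP(\{Y'_T\in E\}\cap\Omega_0)=0$.
\item If $\Omega_0=\Omega$ and $I\leq\delta^2$, then the laws of $Y_T$ and $Y'_T$ are within $\delta/(2\sigma)$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Switch $v$ off when $\int_0^t|v|_{2\gamma}^2$ reaches $n$. By Girsanov's theorem \cite{DPZ}, $W+\sigma^{-1}\int_0^\cdot A^\gamma v\dd t$ is then a cylindrical Wiener process under an equivalent measure that agrees with $\bP$ on $\mathcal F_0$. The solution driven by it equals $Y'$ on $\Omega_0\cap\{I<n\}$. Letting $n\to\infty$ gives (i). In (ii) the relative entropy of the two measures is at most $\delta^2/(2\sigma^2)$, and Pinsker's inequality applies.
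\end{proof}

A drift that is too rough to be removed by Girsanov's theorem can be removed after a short delay, once the semigroup has smoothed it. This is the time-shift idea of \cite{MS}. We need a version in which the solution changes little. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $0<\eta\leq1/2$ put $w(t,t')=\chi\big(\frac{t-t'}{\eta(T-t')}\big)$ and
\[
(K_\eta G)_t=\int_0^tw(t,t')S_{t-t'}G_{t'}\dd t',\qquad
(C_\eta G)_t=-\int_0^t\partial_tw(t,t')S_{t-t'}G_{t'}\dd t' .
\]
We always write $\tau=T-t$. We call $G$ \emph{negligible} if it is a finite sum of terms, each of which satisfies
\begin{equation}\label{eq:negl}
|G_t|_r\lesssim\tau^{(\rho-r)/\alpha+\delta}\quad\text{for some }r\leq2\gamma\text{ and }\delta>0 .
\end{equation}
In particular, a function that is bounded in $V^r$ for some $r>\rho$ is negligible.

\begin{lemma}\label{lem:delay}
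Let $G$ be locally bounded on $[0,T)$ with values in $V^r$, and let $G^*_t=\sup_{(t-\tau)_+\leq t'\leq t}|G_{t'}|_r$. Then $(K_\eta G)_T=0$ and $K_\eta G=S*(G-C_\eta G)$ on $[0,T)$. Moreover,
\begin{align}
|(K_\eta G)_t|_{r+a}&\lesssim(\eta\tau)^{1-a/\alpha}G^*_t,&&0\leq a<\alpha,\label{eq:K}\\
|(C_\eta G)_t|_{r+a}&\lesssim(\eta\tau)^{-a/\alpha}G^*_t,&&a\geq0,\label{eq:C}
\end{align}
with constants independent of $\eta$. If $G$ is negligible, then $C_\eta G\in L^2(0,T;V^{2\gamma})$.
\end{lemma}
\begin{proof}
The identities follow from $w(T,t')=0$, $w(t',t')=1$ and Fubini's theorem. On the support of $w$ we have $\tau\leq T-t'\leq2\tau$ and $t-t'\leq2\eta\tau$. On the support of $\partial_tw$ we also have $t-t'\geq\eta\tau/2$, and $|\partial_tw|\lesssim(\eta\tau)^{-1}$. This gives \eqref{eq:K} and \eqref{eq:C}. Under \eqref{eq:negl}, the choice $a=2\gamma-r$ yields $|(C_\eta G)_t|_{2\gamma}\lesssim\tau^{-1/2+\delta}$.
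\end{proof}

\section{Boundary values of a snapshot}\label{sec:trace}

We say that $u\in L^1(\cD)$ has the \emph{boundary value} $u_\partial\in L^1(\partial\cD)$ if
\[
\lim_{h\to0}\frac1h\int_0^h\int_{\partial\cD}|u(y+z\nu(y))-u_\partial(y)|\dd y\dd z=0 .
\]
For $u\in H^r$ with $r>1/2$, the trace is the boundary value. If $\|u\|_{L^4(\cD_h)}=o(h^{1/4})$, the boundary value is zero.

Fix $\chi_0\in C_c^\infty((1/2,1))$ with integral one. For $g\in C^\infty(\partial\cD)$, which is vector valued in the Stokes case, and for large $n$, define $\varphi_n\in C_c^\infty(\cD)$ by
\[
\varphi_n(y+z\nu(y))=\frac{g(y)}n\sum_{j=n+1}^{2n}2^j\chi_0(2^jz)
\]
near the boundary and by zero elsewhere. These test functions detect boundary values, and yet they tend to zero as functionals on $V^{1/2}$.

\begin{lemma}\label{lem:test}
If $u$ has a boundary value, then $(u,\varphi_n)\to\int_{\partial\cD}g\,u_\partial$. For $u\in V^{1/2}$ we have $|(u,\varphi_n)|\lesssim n^{-1/2}|u|_{1/2}$.
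\end{lemma}
\begin{proof}
The first claim holds because $\varphi_n$ is an average of approximate identities at the boundary. The summands have disjoint supports, so $\|\dist^{1/2}\varphi_n\|_{L^2}^2\lesssim1/n$. Hardy's inequality gives $\|u/\dist\|_{L^2}\lesssim|u|_1$, and interpolation gives $\|u/\dist^{1/2}\|_{L^2}\lesssim|u|_{1/2}$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{prop:identity}
Let $\psi_n\in V^\infty$ be deterministic with $|\psi_n|_{-\rho}\lesssim n^{-1/2}$. Then $(u,\Lambda\psi_n)\to0$ for $\mu_c$-a.e.\ $u$. If $F(X)$ is H\"older continuous on $[T/2,T]$ with values in $H$, then almost surely
\[
\theta(X_T,\Lambda\psi_n)-(F(X_T),\psi_n)-(R,\psi_n)\to0,\qquad
R:=\theta\int_0^{T/2}\Lambda S_t\big(F(X_{T-t})-F(X_T)\big)\dd t .
\]
\end{proposition}
\begin{proof}
Under $\mu_c$ the variable $(u,\Lambda\psi_n)$ is centered Gaussian with variance $\frac c2|\psi_n|_{-\rho}^2\lesssim1/n$. It tends to zero almost surely by the Borel--Cantelli lemma. The same then holds for $(Z_T,\Lambda\psi_n)$. The mild formulation on $[T/2,T]$ gives
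\[
\theta\Lambda X_T-F(X_T)-R=\theta\Lambda Z_T+\theta\Lambda S_{T/2}(X_{T/2}-Z_{T/2})-S_{T/2}F(X_T),
\]
and the last two terms belong to $V^\infty$.
\end{proof}

To solve for $\theta$ we have to know that the relevant boundary value is not zero.

\begin{lemma}\label{lem:atoms}
Let $0\leq r<s$, and let $X$ and $F(X)$ be almost surely bounded in $V^r$ on $[T/2,T]$.
\begin{enumerate}[(i)]
\item If $L\neq0$ is a continuous linear functional on $V^r$, then the law of $L(X_T)$ has no atoms.
\item If $A^{-\gamma}$ is Hilbert--Schmidt and $Q\neq0$ is a continuous quadratic form on $H$, then $Q(X_T)\neq0$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
In $V^r$ we have $X_T=m_\eps+\xi_\eps+O(\eps)$, where $m_\eps=S_\eps X_{T-\eps}$, and $\xi_\eps=Z_T-S_\eps Z_{T-\eps}$ is independent of $\mathcal F_{T-\eps}$. The modes of $\xi_\eps$ are independent Gaussians, and each has variance of order $\eps$ as $\eps\to0$.

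(i) Since $L\Phi_k\neq0$ for some $k$, the variance of $L\xi_\eps$ is at least of order $\eps$. Hence, for every $z\in\R$,
\[
\bP(LX_T=z)\leq\bP(|Lm_\eps+L\xi_\eps-z|\leq\eps^{3/4})+o(1)\to0 .
\]

(ii) Denote the associated bilinear form also by $Q$. As $\bE|\xi_\eps|_0^2\lesssim\eps$, we have $Q(X_T)=Q(m_\eps)+2Q(m_\eps,\xi_\eps)+O_\bP(\eps)$. Choose $k$ with $Q(\cdot,\Phi_k)\neq0$. The conditional variance of $Q(m_\eps,\xi_\eps)$ is at least a constant times $\eps Q(m_\eps,\Phi_k)^2$. Moreover, $Q(m_\eps,\Phi_k)\to Q(X_T,\Phi_k)$ in probability, and the limit is almost surely nonzero by (i). We conclude as before.
\end{proof}

\section{Reaction-diffusion equations on a bounded domain}\label{sec:RD}

In this section and the next, $F(u)=f\circ u$ with $f\in C^\infty(\R)$, and $X_0\in V^\infty$ is deterministic. Since $V^a\subset C(\overline\cD)$ for $d/2<a<\alpha$, there is a unique local solution that is continuous in time and space. As in \cite{CKP}, we assume that it is global. This holds, for instance, if $f$ is Lipschitz, or if $\alpha=2$ and $f$ is a polynomial of odd degree with negative leading coefficient.

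Let $m$ be the smallest $m\in\N_0$ with $f^{(m)}(0)\neq0$, where $m$ runs over the even integers if $d=1$, and over all integers other than $1$ if $d\geq2$. Put
\[
\ell=2\lceil m/2\rceil,\qquad\gamma_c=\frac{2\ell+1+\alpha}4,
\]
with $\ell=\gamma_c=\infty$ if there is no such $m$. Note that $\gamma<\gamma_c$ is equivalent to $\rho<\ell+1/2$. Let $\mathsf k=-\Delta\dist|_{\partial\cD}$ be the sum of the principal curvatures.

\begin{lemma}\label{lem:defect}
Let $u\in V^r\cap L^\infty$, where $r\geq0$ and $r\notin2\N_0+1/2$.
\begin{enumerate}[(i)]
\item If $r<\ell+1/2$, then $|f(u)|_r\leq C(\|u\|_\infty)(1+|u|_r)$.
\item If $r>\ell+1/2$, then on $\partial\cD$, with $p=\partial_\nu u$ and $p^0:=1$,
\begin{equation}\label{eq:defect}
\Delta^{\ell/2}f(u)=\begin{cases}f^{(m)}(0)\,p^m,&m\text{ even},\\[2pt]
\frac{m^2-1}2f^{(m)}(0)\,\mathsf k\,p^m+f^{(m+1)}(0)\,p^{m+1},&m\text{ odd}.\end{cases}
\end{equation}
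\end{enumerate}
\end{lemma}
\begin{proof}
First let $u\in V^\infty$. We claim that $\Delta^jf(u)=0$ on $\partial\cD$ for $2j<\ell$, and that \eqref{eq:defect} holds. If $d=1$, the Taylor series of $u$ in the distance $z$ to an endpoint is odd. The even part of the series of $f(u)$ therefore starts with $f^{(m)}(0)p^mz^m/m!$, which is the claim.

Let $d\geq2$. The term $f'(0)u$ contributes nothing, and the rest of $f(u)$ is $f^{(m)}(0)p^mz^m/m!+O(z^{m+1})$, where $z=\dist$. This proves the claim except for \eqref{eq:defect} with odd $m$. In normal coordinates,
\[
\Delta^j=\partial_z^{2j}-j\,\mathsf k\,\partial_z^{2j-1}+(\text{terms with at most $2j-2$ normal derivatives})\quad\text{at }z=0 .
\]
From $u=\Delta u=0$ on $\partial\cD$ we get $u=p(z+\mathsf kz^2/2)+O(z^3)$. Thus $u^m=p^m(z^m+m\mathsf kz^{m+1}/2)+O(z^{m+2})$, and on $\partial\cD$
\[
\Delta^{(m+1)/2}u^m=\mathsf k\,p^m\Big(\frac m2(m+1)!-\frac{m+1}2\,m!\Big)=m!\,\frac{m^2-1}2\,\mathsf k\,p^m .
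\]
The term $u^{m+1}$ gives the second summand in \eqref{eq:defect}, and higher powers give zero.

For general $u$ put $u_n=e^{-A/n}u\in V^\infty$. Then $\|u_n\|_\infty\leq\|u\|_\infty$ and $u_n\to u$ in $V^r$. By (A2), $f(u_n)$ is bounded in $H^r$, and it converges to $f(u)$ in $L^2$. Now (i) follows from the claim, (A1) and weak compactness. In (ii), $f(u_n)\to f(u)$ in $H^{r'}$ for $r'<r$. The traces of $\Delta^{\ell/2}f(u_n)$, and those of $\partial_\nu u_n$ if $\ell\geq2$, thus converge almost everywhere along a subsequence.
\end{proof}

We state the regularity of the solution in a form that also covers the modified equations used below.

\begin{proposition}\label{prop:reg}
Let $\cK$ be a finite sum of operators $G\mapsto\int_0^t\omega(t,t')\zeta'S_{t-t'}\zeta''G_{t'}\dd t'$, with bounded scalar weights $\omega$ and $\zeta',\zeta''\in C^\infty(\overline\cD)$. Let $X'$ be a bounded solution of $X'=Z+\cK f(X')$ on $[0,T]$.
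\begin{enumerate}[(i)]
\item For $\zeta\in C_c^\infty(\cD)$ and $r<s$, the function $\zeta f(X')$ is bounded in $V^r$.
\item If all $\zeta',\zeta''$ equal $1$, then $f(X')$ is bounded in $V^r$ for $r<s\wedge(\ell+\frac12)$, and $X'$ is bounded in $V^r$ for $r<s\wedge(\ell+\frac12+\alpha)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Both parts follow by iteration from $r=0$, avoiding the values in $2\N_0+1/2$. For (ii), if $X'$ is bounded in $V^r$ with $r<\ell+1/2$, then so is $f(X')$, by Lemma~\ref{lem:defect}. Hence $X'-Z$ is bounded in $V^{r+a}$ for all $a<\alpha$. For (i), if $X'$ is bounded in $H^r_{\rm loc}$, then $\zeta\zeta''f(X')$ is bounded in $V^r$ for every $\zeta\in C_c^\infty(\cD)$, by (A1) and (A2). By Lemma~\ref{lem:local}, the contribution of $(1-\zeta)\zeta''f(X')$ is smooth in the interior of $\{\zeta=1\}$. Hence $X'-Z$ is bounded in $H^{r+a}_{\rm loc}$.
\end{proof}

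We can now prove the main result of this section.

\begin{theorem}\label{thm:RD}
Let $T>0$ and $c=\sigma^2/\theta$.
\begin{enumerate}[(i)]
\item For every $\gamma$ and every open $\cU$ with $\overline\cU\subset\cD$, the law of $X_T|_\cU$ is equivalent to the law of $u|_\cU$ under $\mu_c$.
\item If $\gamma<\gamma_c$, the law of $X_T$ is equivalent to $\mu_c$.
\item If $\gamma\geq\gamma_c$, the law of $X_T$ is singular with respect to $\mu_{c'}$ for every $c'>0$. Moreover, there is a Borel map $\Theta$, not depending on $\theta,\sigma,T$ or $X_0$, such that $\Theta(X_T)=(\theta,\sigma)$ almost surely.
\end{enumerate}
In particular, with $\sigma$ unknown, $\theta$ can be consistently estimated from $X_T$ if and only if $\gamma\geq\gamma_c$.
\end{theorem}
\begin{proof}
We treat (i) and (ii) together. In (i) choose $\zeta_0,\zeta\in C_c^\infty(\cD)$ with $\zeta_0=1$ on $\cU$ and $\zeta=1$ near the support of $\zeta_0$. In (ii) take $\cU=\cD$ and $\zeta_0=\zeta=1$. For $G$ bounded in $H$ define
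\[
(\cK G)_t=(K_\eta\zeta G)_t+\int_0^t\chi\Big(\frac{t-t'}\eta\Big)(1-\zeta_0)S_{t-t'}(1-\zeta)G_{t'}\dd t' .
\]
Then $(\cK G)_T=0$ on $\cU$. For a fixed $a\in(d/2,\alpha)$ we have, uniformly in $\eta$,
\begin{equation}\label{eq:small}
\sup_t\|(\cK G)_t\|_\infty\lesssim\eta^{1-a/\alpha}\sup_t|G_t|_0 .
\end{equation}
The kernel of the second term equals $1-\zeta$ at $t=t'$. Applying $\partial_t+\theta\Lambda$ to this kernel gives a bounded family of operators from $H$ to $V^{2\gamma}$, by Lemma~\ref{lem:local} and because $\chi'$ vanishes near zero. With Lemma~\ref{lem:delay} we obtain
\[
\cK G=S*(G-v[G]),
\]
where $v[G]_t$ depends only on $G|_{[0,t]}$, and $v[G]\in L^2(0,T;V^{2\gamma})$ whenever $\zeta G$ is bounded in $V^r$ for some $r>\rho$. The last condition holds for $G=f(X')$, where $X'$ is either $X$ or a bounded solution of $X'=Z+\cK f(X')$. This follows from Proposition~\ref{prop:reg}, since $\rho<s$, and in case (ii) also $\rho<\ell+1/2$.

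The process $X-\cK f(X)$ solves the linear equation with the additional drift $v[f(X)]$, and at time $T$ it equals $X_T$ on $\cU$. By Lemma~\ref{lem:girsanov}, the law of $X_T|_\cU$ is absolutely continuous with respect to that of $Z_T|_\cU$.

For the converse fix $n\in\N$, and let $f_n\in C_c^\infty(\R)$ agree with $f$ on $[-n-1,n+1]$. The Volterra equation $X'=Z+\cK f_n(X')$ is Lipschitz in $H$, so it has a unique adapted solution. By \eqref{eq:small} we can choose $\eta$ so that $|X'-Z|\leq1$ everywhere. On $\Omega_n=\{\sup|Z|\leq n\}$ we then have $f_n(X')=f(X')$. On this event $X'$ solves \eqref{eq:intro} with the additional drift $-v[f_n(X')]\in L^2(0,T;V^{2\gamma})$, and $X'_T=Z_T$ on $\cU$. By Lemma~\ref{lem:girsanov}, $\bP(X_T|_\cU\in E)=0$ implies $\bP(\{Z_T|_\cU\in E\}\cap\Omega_n)=0$. Letting $n\to\infty$ proves (i) and (ii).

\smallskip
(iii) Now $s>\rho\geq\ell+1/2$. By Proposition~\ref{prop:reg} and (A2), there is $r>\ell+1/2$ such that $X$ is bounded in $V^r$ and $f(X)$ is bounded in $H^r$. As $f(X)$ is H\"older continuous in $L^2$, interpolation shows that it is $\delta$-H\"older continuous in $H^{\ell+1/2}$ for some $\delta>0$. By Lemma~\ref{lem:defect}(i) and (A1), it is then $\delta$-H\"older continuous in $V^{\ell+1/2-\eps}$ for every small $\eps>0$. Taking $\eps<\alpha\delta$, we see that the term $R$ in Proposition~\ref{prop:identity} belongs to $V^{\ell+1/2}$.

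Put $\psi_n=\Delta^{\ell/2}\varphi_n$. Lemma~\ref{lem:test} gives $|\psi_n|_{-\rho}\lesssim|\psi_n|_{-\ell-1/2}\lesssim n^{-1/2}$, and so $(R,\psi_n)\to0$. By Proposition~\ref{prop:identity} and Lemma~\ref{lem:test}, almost surely
\begin{equation}\label{eq:main}
\theta\lim_n(X_T,\Lambda\psi_n)=\lim_n(f(X_T),\psi_n)=\int_{\partial\cD}g\,\Delta^{\ell/2}f(X_T) .
\end{equation}
This holds simultaneously for all $g$ in a fixed sequence that is dense in $L^2(\partial\cD)$.

Next we show that the trace \eqref{eq:defect}, for $u=X_T$, is almost surely not identically zero. For $m=0$ this is clear. Let $m\geq2$ and suppose that it vanishes. If $m$ is even, then $p=0$. If $m$ is odd, then $d\geq2$, and there is a connected open set $\mathcal O\subset\partial\cD$ on which $\mathsf k\neq0$, for instance around a point of maximal distance from the origin. If $f^{(m+1)}(0)=0$, then $p=0$ on $\mathcal O$. Otherwise $p\in\{0,p_*\}$ almost everywhere on $\mathcal O$, where $p_*$ is a fixed nonzero multiple of $\mathsf k$. The function $p/p_*\in H^1_{\rm loc}(\mathcal O)$ then takes only the values $0$ and $1$, so it is constant. In all cases, for a fixed nonzero test function $g_0$ (supported in $\mathcal O$ if $m$ is odd), $\int_{\partial\cD}g_0\,\partial_\nu X_T$ takes one of at most two deterministic values. This has probability zero by Lemma~\ref{lem:atoms}(i) with $r=2$.

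Thus $\theta$ is the ratio of the two limits in \eqref{eq:main}, for the first $g$ for which they are nonzero. Under $\mu_{c'}$ the first limit is zero for all these $g$, which proves singularity. Finally, choose $u_1,u_2,\ldots\in C_c^\infty(\cU)$ such that the variables $(u,u_k)$ are independent standard Gaussians under $\mu_1$. By (i), $n^{-1}\sum_{k\leq n}(X_T,u_k)^2\to c$ almost surely, and $\sigma^2=c\theta$.
\end{proof}

\begin{example}\label{ex}
Let $\alpha=2$ and $d\leq3$.
\begin{enumerate}[1)]
\item If $f(0)\neq0$, then $\gamma_c=3/4$.
\item For the Nagumo nonlinearity $f(u)=u(1-u)(u-a)$, $0<a<1$, we have $\gamma_c=7/4$.
\item For the Allen--Cahn nonlinearity $f(u)=u-u^3$ we have $\gamma_c=\infty$ on an interval. In dimensions two and three the curvature of the boundary makes the cubic term visible, and $\gamma_c=11/4$.
\end{enumerate}
\end{example}

\section{Discrete sampling in dimension one}\label{sec:grid}

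Let $\cD=(0,1)$, so that $\Phi_k(x)=\sqrt2\sin(k\pi x)$ and $\lambda_k=(k\pi)^2$. We observe $X_T(i/N)$ for $0<i<N$. We assume $1/2<\alpha<4$ and
\[
\kappa:=2(\gamma-\gamma_c)=s-\ell-\alpha\geq0,
\]
and we put $\bar\kappa=\kappa\wedge\frac\alpha2$. Fix an odd integer $M>s+\alpha$, write $\sin^My=\sum_{j=1}^Mc_j\sin(jy)$, and define
\[
\tD_hu=\sum_{j=1}^Mc_ju(jh)=\sqrt2\sum_k(u,\Phi_k)\sin^M(k\pi h).
\]
Up to a constant, this is the central difference of order $M$ and step $2h$ of the odd extension of $u$ at the origin. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:diff}
|\tD_hu|\lesssim h^{r-1/2}|u|_r,\qquad\tfrac12<r<M+\tfrac12 .
\end{equation}
Consider the polynomials $\Psi_0=(-A)^{-\ell/2}(1-x)$ and $\Psi_1(x)=\Psi_0(1-x)$. We have $(\Psi_0,\Phi_k)=(-1)^{\ell/2}\sqrt2(k\pi)^{-\ell-1}$. Put
\[
\omega_h=\tD_h\Lambda^{-1}\Psi_0=2(-1)^{\ell/2}\sum_k\frac{\sin^M(k\pi h)}{(k\pi)^{\ell+1+\alpha}},\qquad
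\phi(y)=\frac{\sin^My}{y^{\ell+1+\alpha}},\qquad\bar\phi=\int_0^\infty\phi .
\]
Splitting the integral at multiples of $\pi$ gives an alternating series with decreasing terms, so $\bar\phi>0$. By Riemann summation, $|\omega_h|\sim\frac2\pi\bar\phi\,h^{\ell+\alpha}$. Our estimator is
\[
\widehat\theta_N=f^{(\ell)}(0)\big(NX_T(1/N)\big)^\ell\Big/\Big(\frac1n\sum_{i=0}^{n-1}\frac{\tD_{h_i}X_T}{\omega_{h_i}}\Big),\qquad h_i=\frac{2^i}N,
\]
where $n=1$ if $\kappa>0$ and $n=\lfloor\frac12\log_2N\rfloor$ if $\kappa=0$. For $\kappa>0$ it uses at most $M$ observations. The limiting variance involves
\[
v_1=\frac\pi{4\bar\phi^2}\int_0^\infty\frac{\sin^{2M}y}{y^{2s+1}}\dd y,\qquad
v_2=\frac1{\bar\phi^2}\int_0^\infty\!\!\int_0^\infty\frac{\phi(y)\phi(z)}{y^\alpha+z^\alpha}\dd y\dd z,
\]
and, when $\ell\geq2$, also $\varsigma^2=2\sum_k(k\pi)^{2-4\gamma}$ and $p_t=\partial_xX_t(0)$. We write $a_t=f^{(\ell)}(0)p_t^\ell$, which is $f(0)$ if $\ell=0$. By Lemma~\ref{lem:atoms}, $a_T\neq0$ almost surely.

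\begin{theorem}\label{thm:upper}
If $\kappa=0$, then $\widehat\theta_N-\theta=O_\bP((\log N)^{-1/2})$. If $\kappa>0$, then $N^{\bar\kappa}(\widehat\theta_N-\theta)$ converges stably in law to $\sqrt\Sigma\,\xi$, where $\xi$ is standard normal and independent of $W$, and
\[
\Sigma=\frac{\sigma^2\theta^3v_1}{a_T^2}\,\mathbf 1_{\{\kappa\leq\alpha/2\}}+\frac{\ell^2\sigma^2\theta\,\varsigma^2v_2}{p_T^2}\,\mathbf 1_{\{\kappa\geq\alpha/2\}} .
\]
The second term is absent if $\ell=0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:defect}, (A1) and (A2), for $u\in V^r$ with $\ell+\frac12<r<\ell+\frac52$,
\begin{equation}\label{eq:split}
f(u)=f^{(\ell)}(0)\big(u'(0)^\ell\Psi_0+u'(1)^\ell\Psi_1\big)+\widetilde f(u),
\end{equation}
where $\widetilde f:V^r\to V^r$ is Lipschitz on bounded sets. We insert this into $X_T=Z_T+(S*f(X))_T$. Below, $\eps>0$ is small.

By Proposition~\ref{prop:reg}, $\widetilde f(X)$ is bounded in $V^r$ for all $r<\ell+\frac12+\min(\kappa+\alpha-\frac12,\alpha,2)$. This minimum exceeds $\bar\kappa$. So by \eqref{eq:diff}, $\widetilde f(X)$ contributes $O(h^{\ell+\alpha+\bar\kappa+\eps})$ to $\tD_hX_T$. The initial value contributes $O(h^{s+\alpha})$, which is smaller. So does the term with $\Psi_1$. Indeed, $\Psi_1$ is an odd polynomial, hence the sum of an element of $V^\infty$ and a function supported near $1$, and Lemma~\ref{lem:local} applies with $\zeta_0=1$ near $0$.

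The remaining term is $\int_0^Tk_h(t)a_{T-t}\dd t$, where $k_h(t)=\tD_hS_t\Psi_0$. The Fourier series of $\Psi_0$ gives
\[
\int_0^\infty k_h=\frac{\omega_h}\theta,\qquad\int_T^\infty t|k_h(t)|\dd t\lesssim h^M,\qquad
\int_0^\infty t^\beta|k_h(t)|\dd t\lesssim h^{\ell+\alpha+\alpha\beta}\quad(0\leq\beta\leq1).
\]
If $\ell\geq2$, then $\Lambda X$ and $f(X)$ are bounded in $V^{7/4}$, on which $u\mapsto u'(0)$ is continuous. Hence $p_t-\sigma\varsigma w_t$ is Lipschitz in $t$. Here $w_t=(W_t,e)$ is a standard Brownian motion, $e$ being the unit vector with coordinates $\sqrt2(k\pi)^{1-2\gamma}/\varsigma$. It follows that
\[
a_{T-t}-a_T=-\ell\,\frac{a_T}{p_T}\,\sigma\varsigma\,(w_T-w_{T-t})+O(t^{3/4}).
\]
Altogether, almost surely,
\begin{equation}\label{eq:expansion}
\frac{\tD_hX_T}{\omega_h}=\frac{a_T}\theta+\xi_h-\ell\,\frac{a_T}{p_T}\,\sigma\varsigma\,\xi'_h+O(h^{\bar\kappa+\eps}),
\end{equation}
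where the third term is absent for $\ell=0$, and
\[
\xi_h=\frac{\tD_h(Z_T-S_TX_0)}{\omega_h},\qquad\xi_h'=\frac1{\omega_h}\int_0^Tk_h(t)(w_T-w_{T-t})\dd t .
\]
Also, $|u(h)/h-u'(0)|\lesssim h^{r-3/2}|u|_r$ for $\frac32<r<\frac72$. Hence the numerator of $\widehat\theta_N$ is $a_T+O(N^{-\bar\kappa-\eps})$.

Both $\xi_h$ and $\xi'_h$ are Wiener integrals. By Riemann summation,
\[
\bE\xi_h^2\sim\frac c{\omega_h^2}\sum_k\frac{\sin^{2M}(k\pi h)}{(k\pi)^{2s+1}}\sim c\,v_1h^{2\kappa},\qquad
\bE\xi_h'^2\sim\frac1{\omega_h^2}\int_0^\infty\Big(\int_t^\infty k_h\Big)^2\dd t\sim\frac{v_2h^\alpha}{\theta^3}.
\]
Consider their kernels in $L^2(0,T;H)$. The component of the kernel of $h^{-\kappa}\xi_h$ along each fixed $\Phi_k$ has norm $O(h^{M-s})$. So its component along any fixed vector, in particular along $e$, tends to zero. The kernel of $h^{-\alpha/2}\xi'_h$ is parallel to $e$ and concentrates at time $T$. Thus the two kernels are asymptotically orthogonal and tend weakly to zero. The normalized variables therefore converge, jointly with $W$, to independent Gaussians that are independent of $W$. For $\kappa>0$ the theorem follows from \eqref{eq:expansion} by the delta method.

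If $\kappa=0$, the last two terms of \eqref{eq:expansion} are $O(h^\eps)$ almost surely, and $h_i\leq N^{-1/2}$. Since $s$ and $M-s$ exceed $1/2$,
\[
\bE\Big(\frac1n\sum_i\xi_{h_i}\Big)^2\lesssim\frac1{n^2}\sum_k\frac1k\Big(\sum_i\frac{|\sin(k\pi h_i)|^M}{(kh_i)^s}\Big)^2
\lesssim\frac1{n^2}\sum_k\frac1k\min\Big(1,\frac Nk,\frac k{\sqrt N}\Big)\lesssim\frac1n .\qedhere
\]
\end{proof}

Next we show that the remaining observations do not improve the rate when $\kappa\leq\alpha/2$. Let $r_N=\sqrt{\log N}$ if $\kappa=0$ and $r_N=N^\kappa$ otherwise. Fix $c>0$, and let $\bP^N_\theta$ be the law of $(X_T(i/N))_{0<i<N}$ when $\sigma^2=c\theta$.

\begin{theorem}\label{thm:lower}
If $\theta_N\geq\theta$ and $r_N(\theta_N-\theta)\to0$, then $\|\bP^N_{\theta_N}-\bP^N_\theta\|_{\rm TV}\to0$. Consequently, no estimator of $\theta$ has error $o_\bP(1/r_N)$ uniformly on an interval of parameters, even if $\sigma^2/\theta$ is known.
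\end{theorem}
\begin{proof}
After a change of time, $X_T$ has the law of $Y^\theta_{\theta T}$, where
\[
\mathrm dY^\theta=\big(-\Lambda Y^\theta+\theta^{-1}F(Y^\theta)\big)\dd t+\sqrt c\,A^{-\gamma}\dd W,\qquad Y^\theta_0=X_0 .
\]
In this proof $S_t=e^{-t\Lambda}$. Fix $b\in(\ell+\frac12,\ell+\min(\alpha,1))$, and put $\|G\|_*=\sup_j2^{j(\ell+1/2)}|P_jG|_0$. By \eqref{eq:split}, $F$ is Lipschitz on bounded subsets of $V^b$ for the norm $\|\cdot\|_*$.

Replace $F(u)$ by $\chi(|u|_b/R)F(u)$. The truncated solutions depend continuously on $\theta$ in $C([0,2\theta T];V^b)$. So for large $R$, the probability that the truncation affects $Y^\theta$ or $Y^{\theta_N}$ on $[0,2\theta T]$ is as small as we wish, for all large $N$. We may therefore assume that $F$ is bounded and globally Lipschitz. All constants below are deterministic. We compare $Y^\theta_{\theta T}$ with $Y^\theta_{\theta_NT}$, and then $Y^\theta_{\theta_NT}$ with $Y^{\theta_N}_{\theta_NT}$. In each step we write $Y=Y^\theta$ and rename the time horizon $T$.

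\smallskip
\emph{Step 1: changing the horizon.} We use a coupling by change of measure, in the spirit of \cite{Wang}. For $y\in V^b$ let $D$ solve
\[
D_t=\chi(2t/T)S_t(y-X_0)+(K_{1/2}G)_t,\qquad G=\theta^{-1}\big(F(Y+D)-F(Y)\big).
\]
Since $|G|_\ell\lesssim\|G\|_*\lesssim|D|_b$ and $b-\ell<\alpha$, there is a unique adapted solution, and $\sup_t|D_t|_b\lesssim|y-X_0|_b$. For $t\geq T/2$, \eqref{eq:K} gives $|D_t|_b\lesssim\tau^{1-(b-\ell)/\alpha}\sup_{[t-\tau,t]}|D|_b$. By iteration, $|D_t|_b\lesssim\tau^q|y-X_0|_b$ for every $q$.

The process $Y+D$ starts at $y$, ends at $Y_T$, and solves the equation with the additional drift $\frac2T\chi'(2t/T)S_t(y-X_0)-C_{1/2}G$. By \eqref{eq:C}, this drift has norm $O(|y-X_0|_b)$ in $L^2(0,T;V^{2\gamma})$. By Lemma~\ref{lem:girsanov}(ii), the laws at time $T$ of the solutions started at $y$ and at $X_0$ are $O(|y-X_0|_b)$ apart in total variation. Since $Y_\eps\to X_0$ in $V^b$, the Markov property shows that the law of $Y_{T+\eps}$ tends to that of $Y_T$ in total variation as $\eps\downarrow0$.

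\smallskip
\emph{Step 2: changing the coefficient.} Let $\delta=\theta_N-\theta$. The constants in this step are uniform in $N$ and in the horizon, which stays bounded. Let $I_N$ be interpolation on the grid by $\Phi_1,\dots,\Phi_{N-1}$. It maps $\Phi_k$ to zero or to $\pm\Phi_{k'}$, where $k'\leq k\wedge N$ and $k\equiv\pm k'\pmod{2N}$. For $t'<t\leq T$ put $J_{t,t'}=e^{(T-t)\Lambda}I_NS_{T-t'}$. This operator sends $\Phi_k$ to a multiple of $\Phi_{k'}$ of modulus at most $e^{-(t-t')(k\pi)^\alpha}$. In the range of $P_j$, at most $O(1+2^j/N)$ indices share the same $k'$. Hence, for $r\geq0$,
\begin{equation}\label{eq:alias}
|J_{t,t'}P_jG|_r\lesssim(2^j\wedge N)^r\,(1+2^j/N)^{1/2}\,e^{-(t-t')2^{j\alpha}}\,2^{-j(\ell+1/2)}\|G\|_* .
\end{equation}
Let $D$ solve
\[
D_t=\int_0^t\Big(S_{t-t'}-\frac{t-t'}{T-t'}J_{t,t'}\Big)G_{t'}\dd t',\qquad G=\theta_N^{-1}F(Y+D)-\theta^{-1}F(Y).
\]
As $b>1/2$, \eqref{eq:alias} shows that the kernel has norm $O((t-t')^{-(b-\ell-1/2)/\alpha})$ from $\|\cdot\|_*$ to $V^b$. Also $\|G\|_*\lesssim\delta+|D|_b$. So there is a unique adapted solution, and Gronwall's lemma gives $\sup_t\|G_t\|_*\lesssim\delta$. The function $D_T=(1-I_N)(S*G)_T$ vanishes on the grid. Since $(\partial_t+\Lambda)J_{t,t'}=0$, the process $Y+D$ solves the equation for $Y^{\theta_N}$ with the additional drift $-\sum_jv^j$, where
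\[
v^j_t=\int_0^tJ_{t,t'}P_jG_{t'}\frac{\dd t'}{T-t'} .
\]
By scaling, $\int_0^\infty\big(\int_0^\infty e^{-\lambda z}(\tau+z)^{-1}\dd z\big)^2\dd\tau=C/\lambda$ with $C<\infty$. Combined with \eqref{eq:alias}, this yields
\[
\|v^j\|_{L^2(0,T;V^{2\gamma})}\lesssim\delta\cdot\begin{cases}2^{j\kappa},&2^{j+1}\leq\pi N,\\N^\kappa(N/2^j)^{\ell+\alpha/2},&\text{otherwise}.\end{cases}
\]
The terms of the first kind are mutually orthogonal, and the bounds of the second kind sum to $O(\delta N^\kappa)$. Thus the drift has norm $O(\delta r_N)$, which tends to zero, and Lemma~\ref{lem:girsanov}(ii) completes the comparison.

An estimator with uniform error $o_\bP(1/r_N)$ would distinguish $\theta$ from $\theta_N$ if $r_N(\theta_N-\theta)\to0$ slowly enough. This proves the last assertion.
\end{proof}

\begin{remark}
(i) Under $\mu_c$, the vector $x$ of the $n$ grid values in $(1/4,3/4)$ has covariance $c\,\mathsf C$ with a known invertible matrix $\mathsf C$. Hence $\widehat c_N=x^\top\mathsf C^{-1}x/n$ satisfies $\widehat c_N-c=O_\bP(N^{-1/2})$, and by Theorem~\ref{thm:RD}(i) this also holds for the snapshot. Therefore $\widehat c_N\widehat\theta_N$ estimates $\sigma^2$ at the slower of $\sqrt N$ and the rate of $\widehat\theta_N$.
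(ii) For the Nagumo equation of Example~\ref{ex}, $\theta$ cannot be estimated if $\gamma<7/4$. The optimal rate is $\sqrt{\log N}$ at $\gamma=7/4$ and $N^{2\gamma-7/2}$ for $7/4<\gamma\leq9/4$.
\end{remark}

\section{The Navier--Stokes equations with no-slip conditions}\label{sec:NS}

Now let $d=2$ and $\alpha=2$. Let $H$ be the closure in $L^2(\cD;\R^2)$ of the divergence free test fields, $\mathsf P$ the projection onto $H$, and $A=-\mathsf P\Delta$ the Stokes operator with zero boundary conditions. With $B(u,u')=\mathsf P(u\cdot\nabla u')$ we consider
\begin{equation}\label{eq:NS}
\mathrm dX_t=-\big(\theta AX_t+B(X_t,X_t)\big)\dd t+\sigma A^{-\gamma}\dd W_t,\qquad X_0\in H .
\end{equation}
We assume $\gamma>1/2$, which means that the noise has trace class covariance. Here $s=2\gamma$ and $\rho=s-1$. By (A2) and (A3),
\begin{equation}\label{eq:B}
|B(u,u')|_r\lesssim|u|_{r_0}|u'|_{r+1},\qquad r_0>1,\quad0\leq r<\tfrac12 .
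\end{equation}
By (A4), $X$ is bounded in $V^1$ away from time zero, so $B(X,X)$ is bounded there in $V^{-\eps}$ for every $\eps>0$. The mild formulation then gives
\begin{equation}\label{eq:NSreg}
X-Z\in C^\delta([t_0,T];V^r),\qquad r\geq0,\quad\delta>0,\quad r+2\delta<2,
\end{equation}
for every $t_0>0$. If $X_0\in V^{r_0}$ for some $r_0>1$, this also holds for $t_0=0$. Let $Q(u)=\int_\cD u_1u_2\dd x$, a nonzero continuous quadratic form on $H$.

\begin{theorem}\label{thm:NS}
Let $\mathsf m$ be the law of $X_T$ for some $T>0$, or an invariant probability measure of \eqref{eq:NS}.
\begin{enumerate}[(i)]
\item If $1/2<\gamma<3/4$, then $\mathsf m$ is equivalent to $\mu_c$, where $c=\sigma^2/\theta$.
\item If $\gamma\geq3/4$, then $\mathsf m$ is singular with respect to every Gaussian measure on $H$. Moreover, there are $\psi_n\in V^\infty$, depending only on $\cD$, such that for $\mathsf m$-a.e.\ $u$ we have $Q(u)\neq0$ and
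\begin{equation}\label{eq:viscosity}
\theta\lim_{n\to\infty}(u,A\psi_n)=2Q(u).
\end{equation}
\end{enumerate}
\end{theorem}

In (i) the transport term just fails to be negligible, even in the interior. Following the idea of \cite{CHT}, we compare \eqref{eq:NS} with an equation whose transport term is conjugated so as to preserve $\mu_c$. We do this only in a band of frequencies that moves to infinity as $t\to T$, and with a frozen velocity. The next lemma takes the place of the Fourier commutator estimates available on the torus. In exponents, $C$ denotes an absolute constant.

\begin{lemma}\label{lem:comm}
Let $1/2<\gamma<3/4$, $\beta=\gamma+1/2$, $0<a<1/2$, $L\geq1$ and $U\in V^\infty$. Let $\Pi$ be the projection onto the modes with $L^{1-a}<\sqrt{\lambda_k}\leq L^{1+a}$, and put
\[
\Gamma_U=\Pi B(U,\Pi\,\cdot),\qquad\widetilde\Gamma_U=A^{-\beta}\Gamma_UA^\beta .
\]
Then $\|\Gamma_U-\widetilde\Gamma_U\|_{H\to H}\lesssim L^{Ca}\|\nabla U\|_\infty$. Also $|\widetilde\Gamma_Uu|_{b-1}\lesssim L^{Ca}|U|_{r_0}|u|_b$ for $r_0>1$ and $1\leq b\leq2$.
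\end{lemma}
\begin{proof}
The second bound follows from $\|\Gamma_U\|\lesssim L^{1+a}|U|_{r_0}$, because any two frequencies in the band differ by a factor of at most $L^{2a}$.

For the first bound, note that $\Gamma_U$ is antisymmetric. For $y,z$ in the range of $\Pi$ we therefore have
\[
([A,\Gamma_U]z,y)=\int(U\cdot\nabla z)\cdot Ay+\int(U\cdot\nabla y)\cdot Az .
\]
Write $Ay=-\Delta y+\nabla q_y$, where $q_y$ is harmonic and $\|\nabla q_y\|_{L^2}\lesssim|y|_2$, and similarly for $z$. We integrate the two Laplacians by parts. There are no boundary terms, since $U=0$ on $\partial\cD$. The terms with second derivatives add up to $\int U\cdot\nabla(\nabla z:\nabla y)=0$, and the others are $O(\|\nabla U\|_\infty|z|_1|y|_1)$.

For the pressure we use $|U|\leq\|\nabla U\|_\infty\dist$, together with Caccioppoli's inequality $\|\dist\,\nabla^2q_y\|_{L^2}\leq2\|\nabla q_y\|_{L^2}$:
\[
\Big|\int(U\cdot\nabla z)\cdot\nabla q_y\Big|=\Big|\int z\cdot(U\cdot\nabla)\nabla q_y\Big|\lesssim\|\nabla U\|_\infty|z|_0|y|_2 .
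\]
Hence $A'=L^{-2-2a}A\Pi$, whose spectrum lies in $[0,1]$, satisfies $\|[A',\Gamma_U]\|\lesssim\|\nabla U\|_\infty$. Since $\beta>1$, the function $m(x)=|x|^\beta\chi(|x|/2)$ has $\int|\xi\,\widehat m(\xi)|\dd\xi<\infty$. From $\|[e^{i\xi A'},\Gamma_U]\|\leq|\xi|\,\|[A',\Gamma_U]\|$ we get $\|[A'^\beta,\Gamma_U]\|\lesssim\|\nabla U\|_\infty$. Finally, on the range of $\Pi$ we have $\Gamma_U-\widetilde\Gamma_U=A'^{-\beta}[A'^\beta,\Gamma_U]$ and $\|A'^{-\beta}\|\leq L^{4a\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:NS}]
An invariant measure is a mixture of laws of $X_T$. It is therefore enough to prove (i), \eqref{eq:viscosity} and $Q\neq0$ for these laws.

\smallskip
(i) By \eqref{eq:NSreg} and the Markov property we may assume that $X_0\in V^r$ for all $r<s$. Fix $r_0\in(1,s)$ and $r_1\in(\rho,1/2)$. The latter is possible because $\gamma<3/4$. We take $a>0$ small, then $\eps>0$ small compared with $a$, and put $b=s-\eps$.

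\smallskip
\emph{Step 1: the reference process.} For $n\in\N_0$ let $t_n=T(1-2^{-n})$. On $[t_n,t_{n+1})$ we use Lemma~\ref{lem:comm} with $L=2^{n/2}$, so that $\tau\asymp L^{-2}$. Let $Y_0$ be $\mathcal F_0$-measurable with law $\mu_c$, and let
\begin{equation}\label{eq:ref}
\mathrm dY_t=-\big(\theta AY_t+\widetilde\Gamma_UY_t\big)\dd t+\sigma A^{-\gamma}\dd W_t,\qquad t_n\leq t<t_{n+1},
\end{equation}
where $U$ is the projection of $Y_{t_n}$ onto the modes with $\sqrt{\lambda_k}\leq L^a$.

Suppose that $Y_{t_n}$ has law $\mu_c$. The modes outside the band are stationary Ornstein--Uhlenbeck processes on $[t_n,t_{n+1}]$, and they determine $U$. Conditionally on them, $\xi=A^\beta\Pi Y$ starts from $\mathcal N(0,\frac c2I)$ and solves the finite-dimensional linear equation
\[
\mathrm d\xi=-(\theta A+\Gamma_U)\xi\dd t+\sigma A^{1/2}\Pi\dd W .
\]
This equation preserves $\mathcal N(0,\frac c2I)$, because $\Gamma_U$ is antisymmetric. By induction, $Y_t$ has law $\mu_c$ for all $t<T$. Lemma~\ref{lem:comm} now gives $\bE|\widetilde\Gamma_UY_t|_{b-1}^4\lesssim\tau^{-Ca}$, so this drift lies in $L^4(0,T;V^{b-1})$. Thus $Y$ extends continuously to $[0,T]$ in $V^b$, and $Y_T$ has law $\mu_c$. Both $X$ and $Y$ are H\"older continuous in $V^{r_0}$, with an exponent $\delta_0>0$ that does not depend on $a$ or $\eps$.

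\smallskip
\emph{Step 2: the coupling.} Consider the system
\begin{equation}\label{eq:couple}
X'-Y'=D,\qquad D_t=\chi(2t/T)S_t(X_0-Y_0)+(K_\eta G)_t,\qquad G=\widetilde\Gamma_UY'-B(X',X'),
\end{equation}
where $U$ is now computed from $Y'$. We use it twice, prescribing either $X'=X$ or $Y'=Y$. Put $v_t=(C_\eta G)_t-\frac2T\chi'(2t/T)S_t(X_0-Y_0)$, so that $\partial_tD+\theta AD=G-v$. In the first case $Y'$ solves \eqref{eq:ref} with the additional drift $v$. In the second case $X'$ solves \eqref{eq:NS} with the additional drift $-v$.

Fix $R\geq1$. We solve \eqref{eq:couple} on the event $|X_0-Y_0|_b\leq R$, up to the first time at which the norm of the prescribed process in $V^b$ reaches $R$. Elsewhere we put $v=0$. On the ball $\sup_t|D_t|_b\leq R+1$, the size and the Lipschitz constant of $D\mapsto G_t\in V^{b-1}$ are $O(R^2\tau^{-Ca})$, by \eqref{eq:B} and Lemma~\ref{lem:comm}. By \eqref{eq:K}, $K_\eta$ gains one derivative and a factor $(\eta\tau)^{1/2}$. So for small $\eta=\eta(R)$ the Picard iteration converges to an adapted solution, and $|D_t|_b\lesssim\tau^{1/4}$.

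Let $\Omega_R$ be the event that $|X_0-Y_0|_b\leq R$ and the level $R$ is not reached on $[0,T]$. Then $\bP(\Omega_R)\to1$ as $R\to\infty$, and $X'_T=Y'_T$ on $\Omega_R$. By Lemmas~\ref{lem:girsanov} and~\ref{lem:delay}, both absolute continuities follow once we show that $G$ is negligible on $\Omega_R$.

\smallskip
\emph{Step 3: $G$ is negligible.} Condition \eqref{eq:negl} now reads $|G_t|_r\lesssim L^{r-\rho-\delta}$ for some $\delta>0$. We write
\[
-G=B(X'-U,X')+\big(B(U,X')-\Gamma_UX'\big)+(\Gamma_U-\widetilde\Gamma_U)X'+\widetilde\Gamma_UD ,
\]
and recall that $X'$ and $Y'$ are bounded in $V^b$, with $b-1=\rho-\eps$.

For the first term, the bound on $D$, the H\"older continuity of the prescribed process and the definition of $U$ give
\[
|X'_t-U|_{r_0}\lesssim L^{-1/2}+L^{-2\delta_0}+L^{-a(b-r_0)}\lesssim L^{-2\eps}.
\]
By \eqref{eq:B}, the first term is $O(L^{-2\eps})$ in $V^{\rho-\eps}$, so it is negligible.

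Let $\Pi_-$ and $\Pi_+$ be the projections below and above the band. The second term is $G_-+G_+$, where $G_\pm=B(U,\Pi_\pm X')+\Pi_\pm B(U,\Pi X')$. By \eqref{eq:B},
\[
|G_-|_{r_1}\lesssim L^{(1-a)(r_1-\rho+\eps)},\qquad|G_+|_0\lesssim L^{-(1+a)(\rho-\eps)} .
\]
Both are negligible, because $0<\rho<r_1$ and $\eps$ is small compared with $a$.

Since $\|\nabla U\|_\infty\lesssim|U|_3\lesssim L^{2a}$, Lemma~\ref{lem:comm} bounds the third term in $H$ by $L^{Ca}|\Pi X'|_0\lesssim L^{Ca-\rho-1+\eps}$. The same lemma bounds the fourth term in $V^{\rho-\eps}$ by $L^{Ca-1/2}$. Both are negligible for small $a$. This proves (i).

\smallskip
(ii) Let $\gamma\geq3/4$. By \eqref{eq:kernel}, for $t,t'\in[T/2,T]$ and uniformly in $x$,
\[
\bE|\nabla Z_t(x)-\nabla Z_{t'}(x)|^2\lesssim\sum_{j\geq0}2^{-j}\min(1,4^j|t-t'|)\lesssim|t-t'|^{1/2}.
\]
By Kolmogorov's criterion, \eqref{eq:NSreg} and the embedding $H^{3/2}\subset W^{1,4}$, the process $X$ is $\frac15$-H\"older continuous on $[T/2,T]$ in $W_0^{1,4}$. So $F(X)=-B(X,X)$ is $\frac15$-H\"older continuous in $L^4$. By (A3) and Poincar\'e's inequality in the strip $\cD_h$,
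\[
\|AS_tG\|_{L^4(\cD_h)}\lesssim t^{-1}\min(1,ht^{-1/2})\|G\|_{L^4}.
\]
The term $R$ in Proposition~\ref{prop:identity} therefore belongs to $H$ and satisfies $\|R\|_{L^4(\cD_h)}\lesssim h^{2/5}$. Its boundary value is zero.

For $u=X_T$ write $F(u)=-u\cdot\nabla u+\nabla q$. Since $|u|\lesssim\dist^{1/2}$, the first term has boundary value zero. The pressure solves $\Delta q=\sum_{i,j}\partial_iu_j\partial_ju_i\in L^2$ with zero Neumann data, so $q\in H^2$. Hence the boundary value of $F(u)$ is the trace of $\nabla q$.

Let $\mathbf t$ be the unit tangent that has $\cD$ on its left, and choose $g=\frac12(x_2^2-x_1^2)\,\mathbf t$. The function $\frac12(x_2^2-x_1^2)$ is a harmonic conjugate of $x_1x_2$. Integrating by parts along the boundary and then in $\cD$, we find
\[
\int_{\partial\cD}g\cdot\nabla q=\int_{\partial\cD}q\,\partial_\nu(x_1x_2)=-\int_\cD\nabla q\cdot\nabla(x_1x_2)=-\int_\cD(u\cdot\nabla u)\cdot\nabla(x_1x_2)=2Q(u).
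\]
Choose $\psi_n\in V^\infty$ with $|\psi_n-\mathsf P\varphi_n|_0\leq1/n$. As $\rho\geq1/2$, Lemma~\ref{lem:test} gives $|\psi_n|_{-\rho}\lesssim n^{-1/2}$, $(R,\psi_n)\to0$ and $(F(X_T),\psi_n)\to2Q(X_T)$. Proposition~\ref{prop:identity} yields \eqref{eq:viscosity}. By Lemma~\ref{lem:atoms} with $r=0$, $Q(X_T)\neq0$ almost surely, and $\mathsf m$ gives mass zero to every closed affine hyperplane.

It remains to compare $\mathsf m$ with an arbitrary Gaussian measure $\mu$ on $H$. If $\mu$ is carried by a closed affine hyperplane, we are done. Otherwise its Cameron--Martin space is dense, and contains a vector $e$ with $Q(e)\neq0$. Let $E$ be the Borel set of those $u$ that satisfy \eqref{eq:viscosity}. If a line $u+\R e$ meets $E$ twice, then the left side of \eqref{eq:viscosity} exists and is affine along that line. The right side has degree exactly two there, so the line meets $E$ in at most two points. By Fubini's theorem, $\mu(E+ze)=0$ for almost every $z\in\R$. The Cameron--Martin theorem gives $\mu(E)=0$, whereas $\mathsf m(E)=1$.
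\end{proof}

We end with two remarks.
\begin{enumerate}
\item The proof of \eqref{eq:viscosity} uses only upper bounds on variances. The identity therefore holds for any noise $A^{-3/4}\mathsf G\dd W$ with $\mathsf G$ bounded on $H$. This includes forcing by finitely many Stokes modes, or by finitely many smooth divergence free fields supported away from the wall. The snapshot then gives the viscosity whenever $Q(X_T)\neq0$, with no knowledge of $\mathsf G$.
\item We have not treated \eqref{eq:NS} for $\gamma\leq1/2$, where the solution leaves the range of \eqref{eq:B}.
\end{enumerate}

\appendix
\section{Appendix}

{\small
We collect the known results used above.

\begin{enumerate}
\item[(A1)] \cite{Gri} For the Dirichlet Laplacian, $V^r\subset H^r$ for all $r\geq0$. If $r\notin2\N_0+1/2$, then $V^r$ consists of those $u\in H^r$ with $\Delta^ju=0$ on $\partial\cD$ for all $0\leq2j<r-1/2$, and the norms are equivalent.

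\item[(A2)] \cite[Chapters 4 and 5]{RS} For smooth $f$ and $r\geq0$, $\|f(u)\|_{H^r}\leq C(\|u\|_\infty)(1+\|u\|_{H^r})$. If $r_0>d/2$ and $0\leq r\leq r_0$, then $\|uu'\|_{H^r}\lesssim\|u\|_{H^{r_0}}\|u'\|_{H^r}$. In particular, $u\mapsto f(u)$ is Lipschitz on bounded subsets of $H^{r_0}$.

\item[(A3)] \cite{Tem77,FM,Giga} For the Stokes operator, $V^r\subset H^r$ for all $r\geq0$, and $V^r=H^r\cap H$ with equivalent norms for $0\leq r<1/2$. The projection $\mathsf P$ is bounded on $L^4$ and on $H^r$ for $0\leq r\leq1$. On $L^4\cap H$, the operator $-A$ with domain $W^{2,4}\cap W^{1,4}_0\cap H$ generates a bounded analytic semigroup. Consequently, $\|\nabla^iAS_tG\|_{L^4}\lesssim t^{-1-i/2}\|G\|_{L^4}$ for $i=0,1$ and $0<t\leq T$.

\item[(A4)] \cite[Chapter 2]{KS} For $\gamma>1/2$, equation \eqref{eq:NS} has a pathwise unique solution in $C([0,T];H)\cap L^2(0,T;V^1)$, and it defines a Markov process on $H$. The classical two-dimensional estimate in $V^1$ \cite[Ch.~III, \S3]{Tem77} applies to $X-(Z-S_\cdot X_0)$, because $Z-S_\cdot X_0$ is bounded in $V^1\cap L^\infty$. It shows that $X$ is bounded in $V^1$ on $[t_0,T]$ for every $t_0>0$, and on $[0,T]$ if $X_0\in V^1$.
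\end{enumerate}
}

\end{document}
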